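\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{A Short Analysis of Locally Private Learned Sketches based on Counting Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The learned sketch LDPLCM of Zhang, Lin and Yin estimates frequencies under local differential privacy (LDP). Its main guarantee is a variance bound for the unbiased estimate of a low-frequent item. The original proof goes through nine moment and covariance identities quoted or derived case by case, and one more for dummy reports. In this paper, we give a short self-contained proof. We first fix the sketch row chosen by each client. After that, the collision indicators of two clients are either identical or independent, so the variance is a constant noise term plus a count of pairs. The argument gives the exact variance, the original bound with the same constants, and the exact gain over Apple-CMS.
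\end{abstract}

\end{frontmatter}

\section{Introduction}

Frequency estimation under local differential privacy (LDP) asks a server to count items that it sees only through randomized reports. When the domain is large, the items are first hashed into a sketch, as in Apple-CMS~\cite{apple}, and a rare item may then collide with a popular one. Zhang, Lin and Yin~\cite{zly} proposed LDPLCM to prevent such collisions. In their method, a learned model marks the high-frequent items, and the clients holding these items send dummy reports.

The main theorem of~\cite{zly}, Theorem~3 there, explains why this helps. It bounds the variance for a low-frequent item by an expression whose collision terms involve only the low-frequent items. However, the known ways to compute this variance face two difficulties. On the one hand, one can expand the estimate over all clients and all rows~\cite{apple,zly}. Each term then mixes the hash function, the row choice and the privacy noise, and its moments split into many cases. On the other hand, one can fix the hash functions~\cite{pan}. The clients then become independent, but the estimate acquires a conditional bias, whose variance needs a separate calculation.

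To remove the first difficulty, we use the fact that a query reads exactly one bit from each client. The noise on this bit has the same variance for every client, so it can be subtracted at the start. To remove the second, we fix the row choices and keep the hash functions random. This creates no bias, and two clients are then correlated only if they share both their item and their row. It remains to count such pairs.

This paper contributes the following.
\begin{itemize}
\item We prove the main theorem of~\cite{zly}, together with the exact variance, from one decomposition and one count. No result of~\cite{apple,zly,pan} is used.
\item We obtain the other guarantees of~\cite{zly} in a few lines each: privacy, unbiasedness and the improvement over Apple-CMS.
\item We state the assumptions that are implicit in~\cite{zly}, and show that the bound can fail if the hash functions are only pairwise independent.
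\end{itemize}
The contribution is the proof. The algorithm and the exact variance formula both appear in~\cite{zly}, and the probabilistic tools are standard.

Section~2 reviews earlier analyses, and Section~3 gives the definitions. Section~4 describes LDPLCM and proves the three theorems, numbered as in~\cite{zly}. Section~5 compares the proofs, and Section~6 concludes.

\section{Related Works}

Sketches such as the Count Sketch~\cite{ccf} and the Count-Min sketch~\cite{cm} store frequencies in a small array of hashed counters. Computing a variance by discarding cross terms through limited independence is classical~\cite{ams,ccf}, and our count of pairs is an instance of that idea. Hsu et al.~\cite{hsu} use a learned predictor to keep the heavy items out of a sketch.

LDP~\cite{klnrs} goes back to the randomized response of Warner~\cite{warner}. Wang et al.~\cite{wang} compute the variance of a general class of LDP frequency estimators with independent reports, including the noise term that appears below. In a sketch, the shared hash functions make the reports dependent. Bassily et al.~\cite{bnst} and Wu and Wirth~\cite{ww} regard the row choices as a random partition of the users and prove tail bounds for median estimators. In~\cite{ww}, the error of a row is split into partition, collision and noise errors, which are combined by the triangle inequality. Our decomposition is of the same kind. For the mean over the rows, the partition error cancels and the other two errors are uncorrelated.

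The closest works analyze the count-mean sketch itself. Apple's analysis~\cite{apple} computes the covariances of the individual sketch contributions under three-wise independent hashing. Zhang, Lin and Yin~\cite{zly} quote these covariances and add the dummy reports. Jiang et al.~\cite{jiang} study a generalization with other perturbation probabilities. Pan~\cite{pan} also writes the estimate with one term per client. He computes its mean and variance for fixed hash functions, and then the variance of that mean for fully random ones. His is the simplest earlier analysis that we know, and we compare with it in Section~5.

\section{Preliminaries}

We recall the privacy notion and the one property of hashing that we need. Throughout, $D$ is a finite domain, $\epsilon>0$, $k\ge1$, $m\ge2$, and $[k]=\{1,\dots,k\}$.

\subsection{Local Differential Privacy}

\begin{definition}
A randomized algorithm $A$ with finitely many outputs is $\epsilon$-LDP if $\Pr[A(x)=y]\le e^{\epsilon}\Pr[A(x')=y]$ for all $x,x'\in D$ and every output $y$.
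\end{definition}

To \emph{perturb} a bit $u\in\{-1,1\}$ is to change its sign with probability $1/(e^{\epsilon/2}+1)$. The result $\tilde u$ satisfies
\begin{equation}\label{eq:rr}
\E[c_\epsilon\tilde u]=u,\qquad\text{where } c_\epsilon=\frac{e^{\epsilon/2}+1}{e^{\epsilon/2}-1}.
\end{equation}

\subsection{Sketches}

A sketch is a $k\times m$ array with a hash function $h_j:D\to[m]$ for each row $j$. As in~\cite{apple}, the functions $h_1,\dots,h_k$ are independent, and each is \emph{three-wise independent}: its values at any three or fewer distinct items are independent and uniform. We use only the following consequence.

\begin{quote}
\textbf{(H)} For a fixed item $d$, the indicators $\ind\{h_j(x)=h_j(d)\}$, indexed by the pairs $(x,j)$ with $x\ne d$, have mean $1/m$ and are pairwise independent.
\end{quote}

Indeed, different rows use independent functions. Within one row, for distinct $x,y,d$, summing over the common hash value gives $\Pr[h_j(x)=h_j(d)]=m/m^2$ and $\Pr[h_j(x)=h_j(y)=h_j(d)]=m/m^3$.

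\section{Analysis of LDPLCM for Frequency Estimation}

\subsection{The Framework of LDPLCM}

LDPLCM has two phases, and each client reports in only one of them. In phase~1, a sample of the clients runs Apple-CMS. From their reports the server obtains a frequency model $g$ and a boundary $P$. The items in $D_{low}=\{x\in D:g(x)<P\}$ are called low-frequent, and the others high-frequent. In phase~2, the remaining $n$ clients, with items $d^{(1)},\dots,d^{(n)}$, run Algorithm~\ref{alg}. Apple-CMS is the special case $D_{low}=D$ of the same algorithm.

\begin{algorithm}[ht]
\caption{Phase 2 of LDPLCM~\cite{zly}}\label{alg}
\begin{algorithmic}[1]
\State The server sets $M\gets\{0\}^{k\times m}$
\For{each client $i\in[n]$}
  \State Draw a row $J_i$ uniformly from $[k]$ \Comment{Client side}
  \State $v^{(i)}\gets\{-1\}^m$
  \State If $d^{(i)}\in D_{low}$, set $v^{(i)}[h_{J_i}(d^{(i)})]\gets 1$
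  \State Perturb each bit of $v^{(i)}$ to get $\tilde v^{(i)}$, and send $(\tilde v^{(i)},J_i)$
  \State Add $k(c_\epsilon\tilde v^{(i)}[l]+1)/2$ to $M[J_i,l]$ for all $l\in[m]$ \Comment{Server side}
\EndFor
\end{algorithmic}
\end{algorithm}

We work in the probability model used by the proofs in~\cite{zly}. The items and the set $D_{low}$ are fixed and arbitrary. The hash functions, the row choices and the sign changes are mutually independent. In terms of the two phases, we condition on phase~1, and the hash functions of phase~2 are independent of it. We write $f(x)$ for the number of phase-2 clients holding $x$, and $\theta$ for the fraction of phase-2 clients holding a high-frequent item. Thus $\sum_{x\in D_{low}}f(x)=n(1-\theta)$.

\subsection{Client-side analysis of LDPLCM}

Every encoded vector, including the dummy $\{-1\}^m$, has at most one positive bit. Privacy follows from this.

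\begin{theorem}\label{thm:ldp}
For any fixed hash functions, the client side of LDPLCM is $\epsilon$-LDP in both phases.
\end{theorem}

\begin{proof}
The distribution of the row does not depend on the item. For a given row, the encodings of two items differ in at most two bits. Each such bit changes the probability of an output by a factor of at most $e^{\epsilon/2}$.
\end{proof}

\subsection{Server-side analysis of LDPLCM}

Fix a low-frequent item $d$. The server computes
\begin{equation}\label{eq:est}
S=\frac1k\sum_{j=1}^k M[j,h_j(d)],\qquad
\hat f(d)=\frac{m}{m-1}\Big(S-(1-\theta)\frac nm\Big).
\end{equation}
In~\cite{zly}, $S$ is written as $\frac1k\sum_i\sum_j M(j,h_j(d))^{(i)}$.

The sum $S$ reads one bit from client $i$, the bit at position $h_{J_i}(d)$. Let $u_i$ and $\tilde u_i$ be this bit before and after perturbation. Call a client a \emph{rival} if it holds a low-frequent item other than $d$. There are $N=n(1-\theta)-f(d)$ rivals, and for each of them we put
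\[
X_i=\ind\{h_{J_i}(d^{(i)})=h_{J_i}(d)\}.
\]
The number $(u_i+1)/2$ equals $1$ for a holder of $d$, $0$ for a dummy report, and $X_i$ for a rival. Since $S=\sum_i(c_\epsilon\tilde u_i+1)/2$, we have
\begin{equation}\label{eq:split}
S=f(d)+\underbrace{\sum_{i\text{ rival}}X_i}_{\text{collisions }C}
+\underbrace{\frac12\sum_{i=1}^n(c_\epsilon\tilde u_i-u_i)}_{\text{noise }Z}.
\end{equation}

Taking the mean of~\eqref{eq:split} shows that the estimate is unbiased.

\begin{theorem}\label{thm:mean}
For every $d\in D_{low}$, we have $\E[\hat f(d)]=f(d)$.
\end{theorem}

\begin{proof}
Given the rows and the hash functions, $Z$ has mean $0$ by~\eqref{eq:rr}. Given only the rows, $C$ has mean $N/m$ by (H). So $\E[S]=f(d)+\frac Nm=\frac{m-1}{m}f(d)+(1-\theta)\frac nm$.
\end{proof}

Taking the variance of~\eqref{eq:split} gives the main theorem.

\begin{theorem}\label{thm:var}
For every $d\in D_{low}$,
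\begin{equation}\label{eq:exact}
\Var[S]=\frac{n(c_\epsilon^2-1)}4+\frac1m\Big(1-\frac1m\Big)
\Bigg[N+\frac1k\sum_{x\in D_{low}\setminus\{d\}}f(x)\big(f(x)-1\big)\Bigg].
\end{equation}
In particular, if some client holds a low-frequent item, that is, if $\theta<1$, then
\begin{equation}\label{eq:bound}
\Var[S]<\frac{n(c_\epsilon^2-1)}4+\frac{n(1-\theta)-f(d)}m+\frac1{km}\sum_{x\in D_{low}}f(x)^2.
\end{equation}
\end{theorem}

\begin{proof}
Fix the rows and the hash functions. Then $C$ is constant, and the variables $c_\epsilon\tilde u_i$ are independent, each with square $c_\epsilon^2$ and mean $u_i=\pm1$. So $Z$ has conditional mean $0$ and conditional variance $n(c_\epsilon^2-1)/4$. Hence $\Var[S]=n(c_\epsilon^2-1)/4+\Var[C]$.

Now fix only the rows. If two rivals share both their item and their row, their indicators are the same variable, of variance $\frac1m(1-\frac1m)$. Otherwise their indicators are independent, by (H). The conditional mean $N/m$ of $C$ does not depend on the rows, so
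\[
\Var[C]=\frac1m\Big(1-\frac1m\Big)\,
\E\big[\#\{\text{ordered pairs of rivals sharing item and row}\}\big].
\]
The $N$ pairs $(i,i)$ always count. For each $x\in D_{low}\setminus\{d\}$, each of the $f(x)(f(x)-1)$ ordered pairs of distinct holders of $x$ counts with probability $1/k$. This proves~\eqref{eq:exact}.

The bracket in~\eqref{eq:exact} is at most $N+\frac1k\sum_{x\in D_{low}}f(x)^2$, which is positive when $\theta<1$. Since $1-\frac1m<1$, inequality~\eqref{eq:bound} follows.
\end{proof}

Taking $D_{low}=D$ in Theorems~\ref{thm:mean} and~\ref{thm:var} gives the mean and variance of the Apple-CMS estimate $\hat f_{\mathrm{CMS}}(d)$ on the same $n$ clients. Subtracting the two instances of~\eqref{eq:exact} and multiplying by $(\frac m{m-1})^2$, we get, for every low-frequent $d$,
\[
\Var[\hat f_{\mathrm{CMS}}(d)]-\Var[\hat f(d)]
=\frac1{m-1}\sum_{x\notin D_{low}}\Big(f(x)+\frac{f(x)(f(x)-1)}k\Big).
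\]
Both estimates are unbiased, so LDPLCM has the strictly smaller mean squared error whenever $\theta>0$.

\section{Comparison with Earlier Proofs}

The algorithm is unchanged, so we refer to~\cite{zly} for experiments. Here we compare the assumptions and the arguments. Section~4 does not depend on this section.

\subsection{Settings}

Inequality~\eqref{eq:bound} is Theorem~3 of~\cite{zly}. We have made three of its conventions explicit.

(1) The condition $\theta<1$ is needed only for strictness. If $\theta=1$, both sides of~\eqref{eq:bound} equal $n(c_\epsilon^2-1)/4$.

(2) As in the proofs of~\cite{zly}, $\theta$ is the actual fraction of dummy reports. If the server uses a nominal value $\theta'$ in~\eqref{eq:est}, the estimate moves by the constant $n(\theta'-\theta)/(m-1)$, and its variance is unchanged.

(3) The hash family is not specified in~\cite{zly}, but the covariances quoted there come from~\cite{apple}, which assumes three-wise independence. The next example shows that pairwise independence would not suffice.

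\begin{example}
Let $k=1$, $m=5$, $D=D_{low}=\mathbb Z_5$ and $d=0$, and let four clients hold the items $1,2,3,4$. The function $h(x)=ax+b$, with $a,b$ independent and uniform in $\mathbb Z_5$, is pairwise independent. Here $C=4\cdot\ind\{a=0\}$, so $\Var[S]$ exceeds the noise term by $64/25$. Inequality~\eqref{eq:bound} allows an excess of less than $8/5$.
\end{example}

Pan~\cite{pan} shows that pairwise independence is enough in a different setting, where each client draws its own function from the whole family.

\subsection{Size of the proofs}

The proof in~\cite{zly} works with the $nk$ contributions of the clients to the rows. It computes their means in three cases, their second moments in three cases (Lemma~1 there), and their covariances in four cases (Lemma~2 there), three of which are quoted from~\cite{apple}. It then sums over clients and rows. This expansion also creates negative covariances between the contributions of one client to different rows. An intermediate line in~\cite{zly} omits them, although the final formula there is correct and equals~\eqref{eq:exact}. In~\eqref{eq:split}, each client contributes one bit and the noise is already separated, so neither lemma is needed and these covariances never arise.

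The results of Pan~\cite{pan} give another route to~\eqref{eq:exact}, for fully random hash functions and no dummy reports. For each item $x$, one introduces the fraction $q_x$ of rows in which $x$ collides with $d$. One computes the conditional mean and the conditional variance in terms of the $q_x$ (Theorems~3.2 and~3.3 there), and the variance of the conditional mean (Theorem~3.10 there). One must then average $q_x(1-q_x)$ and add the two contributions. When the rows are fixed instead, the conditional mean of $C$ is constant. The fractions $q_x$, their moments and the variance of the bias all drop out, and the only fact needed about the row distribution is that two clients choose the same row with probability $1/k$.

\section{Conclusion}

We gave a short proof of the variance theorem for LDPLCM, which also covers Apple-CMS. Every client adds the same amount of privacy noise, and every ordered pair of rivals sharing an item and a row adds the same amount of collision variance. A dummy report belongs to no such pair, which accounts for the whole gain of LDPLCM. Like the theorems of~\cite{zly}, our analysis treats the learned model as given. A guarantee for the high-frequent items would require assumptions on how that model is trained.

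\end{document}
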